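# On parametric obstacle problems without pseudomonotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study obstacle problems for $-\operatorname{div}(G\nabla\,\cdot\,)$, where $G$ is a continuous symmetric matrix of arbitrary signature. The constraints converge in the sense of Mosco and the loads converge strongly in $H^{-1}$. We prove that weak $H^1_0$ limits of solutions are always solutions if and only if, at each point, $G$ has either no negative eigenvalue, or one negative and at most three positive eigenvalues. For every other constant $G$, with continuous obstacle and load, each supersolution of class $C^2(\overline\Omega)$ above the obstacle is a weak limit of exact solutions of one fixed problem. In particular, the obstacle problem for the wave equation is stable exactly in space dimensions $d\le3$. The failure for $d\geq4$ comes from integers with many representations as a sum of two squares.

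*Key words and phrases.* Equilibrium problems, Mosco convergence, topological pseudomonotonicity, obstacle problem, wave equation, convex integration.

## 1. Introduction

Bogdan and Kolumbán [2] consider the equilibrium problem

(EP) find $a\in X$ such that $f(a,b)+\Phi(a,b)\ge\Phi(a,a)$ for all $b\in X$,

together with perturbed problems $(\mathrm{EP})_n$ with data $f_n,\Phi_n$. Their question (Q) is whether a limit of solutions of $(\mathrm{EP})_n$ solves (EP). Continuing work of Mosco [13] and of Lignola and Morgan [10], they answer it positively under convergence hypotheses on $f_n$ and $\Phi_n$, provided that $f$ is topologically pseudomonotone in the sense of Brézis [4].

Their convergence hypotheses are imposed only along sequences of *solutions*, whereas pseudomonotonicity is required along *all* sequences. This suggests a question: for which $f$ can the constraint itself supply the missing pseudomonotonicity? We answer it for obstacle constraints and second order operators with continuous coefficients.

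Let $\Omega\subset\mathbb R^N$ be a bounded open set with Lipschitz boundary. Let $G$ be a continuous symmetric matrix on $\overline\Omega$, and put $Au=-\operatorname{div}(G\nabla u)$. For measurable $\psi\colon\Omega\to[-\infty,\infty)$ let $K(\psi)=\{v\in H^1_0(\Omega):v\ge\psi\text{ a.e.}\}$. For $F\in H^{-1}(\Omega)$ consider the problem

(OP) find $u\in K(\psi)$ such that $\langle Au-F,v-u\rangle\ge0$ for all $v\in K(\psi)$.

Let $(\mathrm{OP})_n$ be the same problem with data $\psi_n,F_n$. We assume that $F_n\to F$ in $H^{-1}(\Omega)$ and that $K(\psi_n)$ Mosco converges to $K(\psi)$. The latter means that weak cluster points of sequences $v_n\in K(\psi_n)$ lie in $K(\psi)$, and that every element of $K(\psi)$ is a strong limit of such a sequence. We call $A$ *stable* if, for all such data, every weak limit of solutions of $(\mathrm{OP})_n$ solves (OP).

Take $f(u,v)=\langle Au-F,v-u\rangle$, and let $\Phi(u,\cdot)$ be the indicator function of $K(\psi)$. Then the convergence hypotheses of [2, Theorem 2.2] hold. However, $f$ is pseudomonotone only if $G\geq0$ everywhere, as one sees by testing with $n^{-1}\theta(z)\sin(n\xi\cdot z)$, $\theta\in C_c^\infty$ (compare [1]). We show that stability holds for a larger class, which depends on the dimension. Our principal result is that for constant $G$ outside this class the complementarity condition is lost completely under weak convergence.

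The closest earlier work is the following. Murat's theorem on the positive cone of $H^{-1}$ [14] gives compactness of the reactions $Au_n-F_n$ in $W^{-1,s}_{\rm loc}$ for $s<2$, but leaves room for concentration. For $A=+\Delta$, loss of complementarity is a form of the "strange term" of Cioranescu and Murat [5]; see also [6]. For the vibrating string, solutions were constructed by Schatzman [16] and Maruo [12]. The weak solutions of [3] exist in every dimension, but are not required to satisfy complementarity. We have not found in the literature a classification by signature, or an example of loss of complementarity for the wave operator.

We borrow several ideas. Lattice points on spheres give counterexamples on the Fourier decay of measures [9], [11]. Our iteration is of convex integration type, and the staggered grids of Subsection 3.3 follow an idea of [7]. A different convex integration scheme, for singular solutions of semilinear wave equations, appears in [15].

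Section 2 contains the two main theorems and their proofs. Section 3 treats hemivariational inequalities, the weak closure of the solution set, and finite energy solutions of the wave obstacle problem.

## 2. Main results

**Definition 2.1.** A symmetric matrix with $p$ positive and $q$ negative eigenvalues is *tame* if $q=0$, or if $q=1$ and $p\le3$. Otherwise it is *wild*.

The matrix of $\partial_t^2-\Delta$ on $\mathbb R^{1+d}$ has $p=d$ and $q=1$.

**Theorem 2.2.** *The operator $A$ is stable if and only if $G(z)$ is tame for every $z\in\Omega$.*

**Theorem 2.3.** *Let $G$ be constant and wild. Let $\psi,F\in C(\overline\Omega)$ and $u\in C^2(\overline\Omega)$ satisfy $u\ge\psi$ and $Au\ge F$. Then there are $u_n\in u+H^1_0(\Omega)$ with $u_n\ge\psi$, converging weakly to $u$ in $H^1(\Omega)$, such that*
$$\langle Au_n-F,v-u_n\rangle\ge0\quad\text{for all }v\in u+H_0^1(\Omega)\text{ with }v\ge\psi .$$

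The proofs use four lemmas. The first constructs a supersolution of the wave equation with negative action.

**Lemma 2.4.** *There are $\omega>0$ and a smooth function $g(t,x)$ on $\mathbb R\times\mathbb R^4$, of period $2\pi/\omega$ in $t$, such that:*

(a) *$|D^ig|\le C_i(1+|x|)^{-2-i}$ for all $i\geq0$, where $D$ includes $\partial_t$;*

(b) *$g_{tt}-\Delta g=m(x)(1+\cos\omega t)$, where $m\ge0$ is a Schwartz function;*

(c) $\displaystyle\int_0^{2\pi/\omega}\!\!\int_{\mathbb R^4}(|\nabla_xg|^2-g_t^2)\,dx\,dt<0$.

*Proof.* We first find $\omega$ and $m\ge0$ such that $\widehat m$ is real, smooth and compactly supported away from $\{|\xi|=\omega\}$, and
$$\int_{\mathbb R^4}\widehat m(\xi)^2\left(\frac1{|\xi|^2}+\frac1{2(|\xi|^2-\omega^2)}\right)d\xi<0.\tag{2.1}$$

Let $j$ be a large integer and $J=2\cdot65^j$. For $k\in\mathbb Z^2$ put
$$c_k=(1-|k_1|/J)_+(1-|k_2|/J)_+ .$$
Then $\sum_k c_ke^{ik\cdot y}\ge0$, being a product of Fejér kernels. Let $R$ be the maximum over $n$ of $\sum_{|k|^2=n}c_k^2$, attained at $n=n_0$. The equation $|k|^2=65^{2j}$ has $4(2j+1)^2$ solutions [8, Theorem 278], and $c_k\ge1/4$ for each of them. Hence $R\ge j^2$, so that $n_0\ge1$ and
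$$R/\log J\to\infty\quad\text{as }j\to\infty.\tag{2.2}$$
Set
$$\delta=\frac1{12(1+\log(2J^2))},\qquad a=\frac{\delta}{8J},\qquad b=\sqrt{\delta/2},\qquad\omega^2=n_0+2\delta .$$
Fix an even real $\beta\in C_c^\infty(\mathbb R^2)$, supported in the unit disc, with $\int\beta^2=1$ and nonnegative inverse Fourier transform. A normalized autocorrelation of a small bump will do. For $\xi=(\eta,\zeta)\in\mathbb R^2\times\mathbb R^2$ define
$$\widehat m(\xi)=\frac1{ab}\sum_kc_k\,\beta\Big(\frac{\eta-k}a\Big)\beta\Big(\frac\zeta b\Big).$$
Then $m$ is a product of three nonnegative functions. The terms of $\widehat m$ have disjoint supports, and the $k$-th has squared $L^2$ norm $c_k^2$. On its support,
$$\big||\xi|^2-|k|^2\big|\le2|k|a+a^2+b^2\le\delta .$$
Consequently $|\xi|^2-\omega^2$ is negative if $|k|^2<n_0$, lies in $[-3\delta,-\delta]$ if $|k|^2=n_0$, and is at least $i/2$ if $|k|^2=n_0+i$ with $i\geq1$. Therefore
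$$\int\frac{\widehat m^2}{|\xi|^2-\omega^2}\le-\frac R{3\delta}+2R\sum_{i=1}^{2J^2}\frac1i\le-\frac R{6\delta}.$$
In $\int\widehat m^2/|\xi|^2$, the terms with $k\ne0$ contribute at most $\sum_{k\neq0}2c_k^2/|k|^2\le C\log J$. The term with $k=0$ contributes at most
$$\frac C{b^2}\int_{|\eta|<1}\int_{|\zeta|<b}\frac{d\zeta\,d\eta}{a^2|\eta|^2+|\zeta|^2}
=\frac{C\pi}{b^2}\int_{|\eta|<1}\log\Big(1+\frac{b^2}{a^2|\eta|^2}\Big)d\eta\le\frac{C\log J}\delta .$$
Thus the left side of (2.1) is at most $\delta^{-1}(C\log J-R/12)$. By (2.2), this is negative for large $j$.

Fix such a $j$. Let $V$ be the Newtonian potential of $m$, and let $W$ be the real Schwartz function with $\widehat W=\widehat m/(|\xi|^2-\omega^2)$. Then $g=V+W\cos\omega t$ satisfies (a) and (b). The time average of $\int(|\nabla_xg|^2-g_t^2)\,dx$ is
$$\int|\nabla V|^2+\frac12\int(|\nabla W|^2-\omega^2W^2),$$
which is a positive multiple of the left side of (2.1). □

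Next we localize without creating unbounded errors.

**Lemma 2.5.** *Let $G$ be constant and wild, and let $Y=(0,1)^N$. There are $C_0,T_0>0$ and $c_0\in(0,1]$ such that, for every $T\ge T_0$, some $\varphi_T\in C_c^\infty(Y)$ satisfies*
$$A\varphi_T\ge-1,\qquad|\varphi_T|\le T,\qquad\int|\nabla\varphi_T|^2\le C_0T,\qquad\int\varphi_TA\varphi_T\le-c_0T.$$
*The constants depend only on $N$ and on upper and lower bounds for the moduli of the nonzero eigenvalues of $G$.*

*Proof.* After a linear change of variables, $G$ is diagonal with entries $0,\pm1$. Write $B_i$ for the ball of radius $i$ about the origin. It suffices to construct $\varphi^r\in C_c^\infty(B_4)$, for all small $r>0$, with
$$A\varphi^r\ge-C,\qquad|\varphi^r|\le C\Lambda,\qquad\int|\nabla\varphi^r|^2\le C\Lambda,\qquad\int G\nabla\varphi^r\cdot\nabla\varphi^r\le-c\Lambda,\tag{2.3}$$
where $\Lambda=\Lambda(r)$ is continuous and tends to $\infty$ as $r\to0$. One then undoes the change of variables, moves the support into $Y$ by a fixed dilation and translation, and multiplies by a fixed constant. The parameter $T$ is a constant multiple of $\Lambda$.

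We split the variables as $z=(x,s)$ and write $\varrho=(|x|^2+r^2)^{1/2}$. Below, $A_s$ denotes the part of $A$ acting on $s$.

*Case I: $q\ge1$ and $p\ge4$.* Take $x\in\mathbb R^4$ and $s=(t,y)$, so that $A=-\Delta_x+A_s$ and $A_s$ is $\partial_t^2$ plus derivatives in $y$. Put
$$g_r=r^{-2}g(t/r,x/r),\qquad\Lambda=r^{-2},\qquad\alpha=-1.$$

*Case II: $q\ge2$.* Take $x\in\mathbb R^2$, so that $A=\Delta_x+A_s$; the variable $s$ is absent if $N=2$. Put
$$g_r=\log\varrho,\qquad\Lambda=\log(1/r),\qquad\alpha=1.$$

In both cases $Ag_r\ge0$. On $B_1$ we have $|g_r|\le C\Lambda$ and $|g_r|+|\nabla g_r|\le C\varrho^{\alpha-2}$. Fix $0\le\chi\in C_c^\infty(B_1)$ with $\chi(0)=1$. Then
$$A(\chi g_r)\ge-C\varrho^{\alpha-2}\,\mathbf 1_{B_1}.\tag{2.4}$$

To absorb this error, choose a smooth $\gamma(s)\in[0,1]$ that vanishes for $|s|\le1$ and equals $1$ for $|s|\ge2$. For $0<\kappa\le1$ put
$$S=\varrho^2+\kappa\gamma(s)^2,\qquad U=S^{\alpha/2}.$$
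Direct computation gives
$$-\Delta_xS^{-1/2}=4S^{-3/2}-3|x|^2S^{-5/2}\ge S^{-3/2}\quad\text{in Case I},$$
$$\Delta_xS^{1/2}=2S^{-1/2}-|x|^2S^{-3/2}\ge S^{-1/2}\quad\text{in Case II}.$$
Since $|\nabla_sS|^2\le C\kappa S$ and $|D_s^2S|\le C\kappa$, we have $|A_sU|\le C\kappa S^{\alpha/2-1}$. Fix $\kappa$, independent of $r$, so small that $AU\ge\frac12S^{\alpha/2-1}$.

We have $S=\varrho^2$ on $B_1$ and $S\ge\kappa$ outside $B_3$. Also $|D^iU|\le C_iS^{(\alpha-i)/2}$ on $B_4$. Take $\chi_1\in C_c^\infty(B_4)$ equal to $1$ on $B_3$, and put
$$\varphi^r=\chi g_r+C_*\chi_1U .$$
By (2.4), for a large fixed $C_*$ we have $A\varphi^r\ge0$ on $B_3$ and $A\varphi^r\ge-C$ elsewhere. Clearly $|\varphi^r|\le C\Lambda$.

Write $\nabla\varphi^r=\chi\nabla g_r+E$. On $B_4$ we have $|E|\le C\varrho^{-2}$ in Case I and $|E|\le C(1+|\log\varrho|)$ in Case II. Hence $\int|E|^2=o(\Lambda)$, while $\int\chi^2|\nabla g_r|^2\le C\Lambda$. It remains to show that $\Lambda^{-1}\int\chi^2G\nabla g_r\cdot\nabla g_r$ has a negative limit.

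In Case I this quantity equals
$$\iint\chi(rx,s)^2\,(|\nabla_xg|^2-g_t^2)(t/r,x)\,dx\,ds .$$
By dominated convergence and the Riemann–Lebesgue lemma, it tends to $\int\chi(0,s)^2ds$ times the negative time average from Lemma 2.4(c). In Case II it equals $-\Lambda^{-1}\int\chi^2|x|^2\varrho^{-4}$, which tends to $-2\pi\int\chi(0,s)^2ds$. This proves (2.3). □

In the next lemma, $h$ stands for the height above the obstacle and $\rho$ for the reaction.

**Lemma 2.6.** *Let $G$ be constant and wild, let $\mathcal O\subset\mathbb R^N$ be bounded and open, and let $h,\rho\in C(\overline{\mathcal O})$ be nonnegative. For every $\varepsilon>0$ there are $w_j\in C_c^\infty(\mathcal O)$, converging in $H_0^1(\mathcal O)$ to a function $w$, such that*
$$h+w_j\ge0,\qquad\rho+Aw_j\ge0,\qquad\int(h+w_j)(\rho+Aw_j)\to0,$$
$$\|w\|_2\le\varepsilon,\qquad\|\nabla w\|_2^2\le C_1\int h\rho .$$
*The constant $C_1$ depends only on $C_0$ and $c_0$.*

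*Proof.* Put $D=\int h\rho$. We claim that some $\varphi\in C_c^\infty(\mathcal O)$, with arbitrarily small $L^2$ norm, satisfies
$$h+\varphi\ge0,\quad\rho+A\varphi\ge0,\quad\|\nabla\varphi\|_2^2\le C_0D,\quad\int(h+\varphi)(\rho+A\varphi)\le\Big(1-\frac{c_0}2\Big)D.\tag{2.5}$$
Given this, repeat the step with $h+\varphi$ and $\rho+A\varphi$ in place of $h$ and $\rho$, choosing the $j$-th increment of $L^2$ norm at most $2^{-j}\varepsilon$. The norms of the gradients of the increments decay geometrically, and the partial sums $w_j$ have the required properties.

To prove the claim we may assume $D>0$. In a grid of mesh $\ell$, select the cubes $Z$ with closure in $\mathcal O$ on which the minima $h_Z,\rho_Z$ of $h,\rho$ are at least $\eta$. By uniform continuity we can fix $\eta>0$ so that, for all small $\ell$,
$$\tfrac34D\le\sum_Zh_Z\rho_Z\ell^N\le D.$$
On $Z=z_Z+\ell Y$ put
$$\varphi(z)=\rho_Z\ell^2\,\varphi_T\Big(\frac{z-z_Z}\ell\Big),\qquad T=\frac{h_Z}{\rho_Z\ell^2},\tag{2.6}$$
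and put $\varphi=0$ elsewhere. For small $\ell$, all these $T$ exceed $T_0$. Lemma 2.5 gives $|\varphi|\le h_Z$ and $A\varphi\ge-\rho_Z$ on $Z$, and
$$\int_Z|\nabla\varphi|^2\le C_0h_Z\rho_Z\ell^N,\qquad\int_Z\varphi A\varphi\le-c_0h_Z\rho_Z\ell^N.$$
By Poincaré's inequality on each cube, $\|\varphi\|_2\le\ell(C_0D)^{1/2}$. Hence $\int\rho\varphi\to0$ as $\ell\to0$.

Since $\int_ZA\varphi=0$ and $A\varphi\ge-\rho_Z$, we have $\int_Z|A\varphi|\le2\rho_Z\ell^N$. Therefore
$$\Big|\int hA\varphi\Big|\le2\max_Z\operatorname{osc}_Zh\int\rho\to0.$$
Expanding the product gives $\int(h+\varphi)(\rho+A\varphi)\le D-\frac34c_0D+o(1)$, which proves (2.5). □

*Proof of Theorem 2.3.* Apply Lemma 2.6 with $h=u-\psi$, $\rho=Au-F$ and $\varepsilon=1/n$, and put $u_n=u+w$. Then $u_n\ge\psi$ and $u_n\rightharpoonup u$. For an admissible $v$,
$$\begin{aligned}\langle A(u+w_j)-F,\,v-u-w_j\rangle&=\int(\rho+Aw_j)(v-\psi)-\int(\rho+Aw_j)(h+w_j)\\&\ge-\int(\rho+Aw_j)(h+w_j).\end{aligned}\tag{2.7}$$
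Let $j\to\infty$ and use the strong convergence of $w_j$. □

To show that the wild class cannot be enlarged, we prove a local substitute for pseudomonotonicity.

**Lemma 2.7.** *Let $G(z)$ be tame for every $z\in\Omega$. Suppose that $u_n\rightharpoonup u$ in $H^1(\Omega)$, that $e_n\to e$ in $H^{-1}(\Omega)$, and that $Au_n+e_n\ge0$. Then*
$$\liminf_n\langle Au_n,\theta^2(u_n-u)\rangle\ge0\quad\text{for all }0\le\theta\in C_c^\infty(\Omega).$$

*Proof. Step 1.* Let $G_0$ be a constant tame matrix, with operator $A_0$ and quadratic form $Q$. We claim that for each $\varepsilon>0$ there is $C_\varepsilon$ with the following property. If $w_n\to0$ weakly in $H^1(\mathbb R^N)$ and strongly in $L^2$, and $0\le\nu_n\rightharpoonup\nu$ in $H^{-1}(\mathbb R^N)$, then
$$\liminf_n\int Q(\nabla w_n)\ge-\limsup_n\big(\varepsilon\|w_n\|_{H^1}^2+C_\varepsilon\|d_n\|_{H^{-1}}^2\big),\tag{2.8}$$
where $d_n=A_0w_n-(\nu_n-\nu)$.

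This is clear if $q=0$. Otherwise $Q(\zeta)=|\xi|^2-\tau^2$, where $\tau\in\mathbb R$ and $\xi\in\mathbb R^p$ depend linearly on $\zeta$, and $p\le3$. For $0<\delta\le1\le\lambda$ put $\kappa=\delta|\zeta|+\lambda$ and
$$P(\zeta)=\frac1{(\kappa+i\tau)^2+|\xi|^2}=\int_0^\infty e^{-\lambda s}\,e^{-\delta s|\zeta|}\,e^{-is\tau}\,\frac{\sin(s|\xi|)}{|\xi|}\,ds .$$
The last three factors are Fourier transforms of positive measures: a Poisson kernel, a Dirac mass, and the wave kernel of mass $s$. The wave kernel is positive because $p\le3$, by the formulas of d'Alembert, Poisson and Kirchhoff; for $p=0$ the factor is just $s$. Hence the Fourier multiplier $P$ preserves positivity.

From $1/P=(\kappa+i(\tau+|\xi|))(\kappa+i(\tau-|\xi|))$ we get $|P|\le\kappa^{-2}$ and $|QP|\le1$. It follows that $P\colon H^{-1}\to H^1$ has norm at most $\delta^{-2}$, and that
$$|Q-Q^2P|\le|P^{-1}-Q|\le\kappa^2+2\kappa|\tau|\le C\delta|\zeta|^2+C_{\delta,\lambda}.$$
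By Plancherel's theorem and Young's inequality,
$$\begin{aligned}\int Q(\nabla w_n)&\ge\langle A_0w_n,PA_0w_n\rangle-C\delta\|w_n\|_{H^1}^2-o(1)\\&\ge\langle\nu_n-\nu,P(\nu_n-\nu)\rangle-C\delta\|w_n\|_{H^1}^2-C\delta^{-5}\|d_n\|_{H^{-1}}^2-o(1),\end{aligned}$$
where $C$ depends only on $G_0$. Since $\langle\nu_n,P\nu_n\rangle\ge0$ and $\nu_n\rightharpoonup\nu$, the first term on the last line is at least $-\langle\nu,P\nu\rangle-o(1)$. Finally, $\langle\nu,P\nu\rangle\to0$ as $\lambda\to\infty$, by dominated convergence. This proves (2.8).

*Step 2.* Fix $\varepsilon>0$ and $z_0\in\Omega$, and take $G_0=G(z_0)$. Choose a ball about $z_0$, compactly contained in $\Omega$, on which $|G-G_0|\le\eta$, where $\eta+C_\varepsilon\eta^2\le\varepsilon$. For a smooth $\vartheta\ge0$ with compact support in this ball, put
$$w_n=\vartheta(u_n-u),\qquad\nu_n=\vartheta(Au_n+e_n),\qquad\nu=\vartheta(Au+e).$$
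By Rellich's theorem, $Aw_n-(\nu_n-\nu)\to0$ in $H^{-1}$. Hence $\|d_n\|_{H^{-1}}\le\eta\|\nabla w_n\|_2+o(1)$, and (2.8) gives, along every subsequence,
$$\liminf_n\int\vartheta^2G\nabla(u_n-u)\cdot\nabla(u_n-u)\ge-2\varepsilon\limsup_n\int\vartheta^2|\nabla(u_n-u)|^2 .$$
Write $\theta^2$ as a finite sum of such functions $\vartheta^2$. From any subsequence extract a further one along which all these integrals converge, and add the inequalities. Since $\varepsilon$ is arbitrary,
$$\liminf_n\int\theta^2G\nabla(u_n-u)\cdot\nabla(u_n-u)\ge0.$$
This integral differs from $\langle Au_n,\theta^2(u_n-u)\rangle$ by $o(1)$. □

*Proof of Theorem 2.2.* Suppose that $G$ is tame in $\Omega$. Let $u_n$ solve $(\mathrm{OP})_n$, with $u_n\rightharpoonup u$. Then $u\in K(\psi)$, and testing with $u_n+w$, $w\ge0$, shows that $Au_n-F_n\ge0$.

Given $v\in K(\psi)$, choose $v_n\in K(\psi_n)$ with $v_n\to v$. If $\theta\in C_c^\infty(\Omega)$ and $0\le\theta\le1$, then $u_n+\theta^2(v_n-u_n)\in K(\psi_n)$. Hence
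$$\langle Au_n-F_n,\theta^2(v_n-u)\rangle\ge\langle Au_n-F_n,\theta^2(u_n-u)\rangle .$$
Lemma 2.7 yields $\langle Au-F,\theta^2(v-u)\rangle\ge0$. By Hardy's inequality there are cutoffs $\theta_k$ with $\theta_k^2(v-u)\to v-u$ in $H_0^1(\Omega)$. Thus $u$ solves (OP).

Conversely, suppose that $G$ is wild somewhere. The set of wild points is open; choose one at which the rank of $G$ is largest. On a small closed cube $Z\subset\Omega$ about this point, $G$ is wild and has constant rank, so its nonzero eigenvalues stay away from $0$. Thus one constant $C_1$ serves for all $G(z)$, $z\in Z$.

Divide $Z$ into $n^N$ equal cubes. On each let $G_n$ be the value of $G$ at the centre, and let $G_n=G$ outside $Z$. Denote the corresponding operator by $A_n$. Apply Lemma 2.6 in each small cube with $h=\rho=1$ and $\varepsilon=n^{-N}$, and let $u_n$ be the sum of the resulting functions $w$. Then $\|\nabla u_n\|_2^2\le C_1|Z|$ and $u_n\rightharpoonup0$.

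Put $\psi_n=\psi=-1$ and $F=-\mathbf 1_Z$. The computation (2.7) gives $\langle A_nu_n-F,v-u_n\rangle\ge0$ for all $v\in K(\psi)$. So $u_n$ solves $(\mathrm{OP})_n$ with $F_n=F+(A-A_n)u_n$. Moreover $F_n\to F$ in $H^{-1}$, because $G_n\to G$ uniformly. But $0$ does not solve (OP): a nonzero $v\in C_c^\infty(Z)$ with $-1\le v\le0$ gives $\langle-F,v\rangle<0$. □

## 3. Applications

### 3.1. Parametric hemivariational inequalities

Corollary 3.3 of [2] assumes ellipticity and coercivity. For obstacle constraints in $H_0^1(\Omega)$ and a linear limit principal part, we can give the exact condition.

Let $g^n$ and $g_0^n$ be Carathéodory functions, with values in $\mathbb R^N$ and $\mathbb R$, such that
$$|g^n(z,\eta,\xi)-G(z)\xi|+|g_0^n(z,\eta,\xi)|\le\alpha_n(k(z)+|\eta|+|\xi|),$$
where $\alpha_n\to0$ and $k\in L^2(\Omega)$. Let $l(z;y,w)$ be a Borel function, upper semicontinuous in $(y,w)$, with $|l(z;y,w)|\le C(1+|y|)|w|$. Put
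$$h_n(u,w)=\int_\Omega\big(g^n(z,u,\nabla u)\cdot\nabla w+g^n_0(z,u,\nabla u)\,w\big),\qquad L(u,w)=\int_\Omega l(z;u,w).$$
With $K(\psi_n)$ Mosco converging to $K(\psi)$, consider the problems

$(\mathrm{HVI})_n$ find $u_n\in K(\psi_n)$ with $h_n(u_n,v-u_n)+L(u_n,v-u_n)\ge0$ for all $v\in K(\psi_n)$;

(HVI) find $u\in K(\psi)$ with $\langle Au,v-u\rangle+L(u,v-u)\ge0$ for all $v\in K(\psi)$.

**Corollary 3.1.** *Weak limits of solutions of $(\mathrm{HVI})_n$ solve* (HVI), *for all such data, if and only if $G$ is tame throughout $\Omega$.*

*Proof.* Let $G$ be tame, and let $u_n\rightharpoonup u$ be solutions. We have $h_n(u_n,\cdot)=Au_n-F_n$ with $F_n\to0$ in $H^{-1}$. Testing with $u_n+w$, $w\ge0$, gives $Au_n-F_n+C(1+|u_n|)\ge0$, so Lemma 2.7 applies. By Fatou's lemma, $L$ is upper semicontinuous on $L^2\times L^2$. As in the proof of Theorem 2.2, we obtain
$$\langle Au,\theta^2(v-u)\rangle+L(u,\theta^2(v-u))\ge0.$$
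Take $\theta=\theta_k$ and use upper semicontinuity once more.

For the converse, the counterexample in the proof of Theorem 2.2 has the required form, with $g^n=G_n\xi$, $g_0^n=0$ and $l=\mathbf 1_Z(z)\,w$. □

### 3.2. The weak closure of the solution set

On the whole space, the smoothness assumption of Theorem 2.3 can be dropped. For constant $G$ define
$$\mathcal M=\{u\in H^1_{\rm loc}(\mathbb R^N):u\ge0,\ Au\ge0\},$$
$$\mathcal S=\{u\in\mathcal M:\langle Au,\theta u\rangle=0\text{ for all }\theta\in C_c^\infty(\mathbb R^N)\}.$$

**Corollary 3.2.** *The set of weak $H^1_{\rm loc}$ limits of sequences in $\mathcal S$ equals $\mathcal S$ if $G$ is tame, and equals $\mathcal M$ if $G$ is wild.*

*Proof.* Every such limit $u$ lies in $\mathcal M$. If $G$ is tame, Lemma 2.7 gives $\langle Au,\theta^2u\rangle\le0$ for all test functions $\theta\geq0$. The nonnegative distribution $\theta\mapsto\langle Au,\theta u\rangle$ therefore vanishes.

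Let $G$ be wild and $u\in\mathcal M$. The mollifications $u^n$ lie in $\mathcal M$ and converge to $u$ in $H^1_{\rm loc}$. For a unit cube $Z$ of the integer grid, and a cutoff $\theta\ge\mathbf 1_Z$,
$$\int_Zu^nAu^n\le\int G\nabla u^n\cdot\nabla(\theta u^n),$$
which is bounded in $n$. Apply Lemma 2.6 in every such cube with $h=u^n$, $\rho=Au^n$ and $\varepsilon=1/n$, and add the corrections to $u^n$. The resulting function $u_n$ is a strong $H^1_{\rm loc}$ limit of smooth $v_j\in\mathcal M$ with $v_jAv_j\to0$ in $L^1_{\rm loc}$. Hence $u_n\in\mathcal S$. The estimates of Lemma 2.6 give $u_n\rightharpoonup u$. □

### 3.3. Finite energy solutions for the wave operator

For the wave equation one usually has bounds on each time slice, which are stronger than a bound in $H^1(\Omega)$. They do not restore stability.

**Corollary 3.3.** *Let $A=\partial_t^2-\Delta$ and $\Omega=I\times O$, where $I$ is a bounded open interval, $O\subset\mathbb R^d$ is a bounded Lipschitz domain, and $d\ge4$. In Theorem 2.3, suppose that $(u-\psi)(Au-F)$ has compact support $\Sigma\subset\Omega$. Then the $u_n$ can be chosen so that the differences $u_n-u$ vanish outside $\Sigma$ and are bounded in $C(\overline I;H_0^1(O))\cap C^1(\overline I;L^2(O))$.*

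*Proof.* Write $E_t$ for the slice of a set $E$ at time $t$, and let $\nabla$ be the space-time gradient. Put $D(t)=\int_{\Omega_t}h\rho$ and $D^*=\max_tD(t)$. It suffices to prove (2.5) with $\varphi$ supported in $\{h\rho>0\}$, and with its last two inequalities replaced by
$$\sup_t\int_{\Omega_t}|\nabla\varphi|^2\le CD^*,\qquad\sup_t\int_{\Omega_t}(h+\varphi)(\rho+A\varphi)\le\Big(1-\frac{c_0}2\Big)D^*.\tag{3.1}$$
The iteration in Lemma 2.6 then converges in the energy norm, and (2.7) finishes the proof. We may assume $D^*>0$.

In Case I of Lemma 2.5 no change of variables is needed, and on $B_4$ the construction gives
$$|\nabla\varphi^r|\le C\varrho^{-3},\qquad|A\varphi^r|+r|\partial_tA\varphi^r|\le C\big(r^{-4}m(x/r)+\varrho^{-3}\big).$$
Since $T$ is a multiple of $r^{-2}$, it follows that $|\partial_t\varphi_T|\le CT^{3/2}$ and
$$\sup_\tau\int_{Y_\tau}\Big(|A\varphi_T|+T^{-1}|\nabla\varphi_T|^2+T^{-1/2}|\partial_tA\varphi_T|\Big)\le C.\tag{3.2}$$
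Extend the functions
$$a(\tau)=\int_{Y_\tau}A\varphi_T,\qquad b(\tau)=T^{-1}\int_{Y_\tau}\varphi_TA\varphi_T$$
with period $1$. They are bounded uniformly in $T$ and have Lipschitz constants $O(T^{1/2})$. The mean of $a$ is $0$, and the mean of $b$ is at most $-c_0$.

Fix $\varepsilon>0$. Tile space-time by half-open cubes of side $\ell_0$, stacked in columns parallel to the time axis. Shift the finitely many columns meeting $\Omega$ so that no two have a top or bottom face at the same time. Select the cubes $Z$ with closure in $\Omega$ and $h_Z,\rho_Z\ge\eta$. Since $h\rho$ has compact support, for small $\eta$ and then small $\ell_0$ we have
$$D(t)-\varepsilon\le\sum_{Z:\,Z_t\ne\emptyset}h_Z\rho_Z\ell_0^d\le D(t)\quad\text{for all }t.\tag{3.3}$$

Divide each selected $Z$ into $M^d$ thin columns of width $\ell=\ell_0/M$. Fill the $i$-th with a stack of cubes of side $\ell$, shifted in time by $i\ell/M^d$, omitting the cubes not contained in $Z$. On each small cube define $\varphi$ as in (2.6), using the constants $h_Z,\rho_Z$ of the large cube. Then $h+\varphi\ge0$ and $\rho+A\varphi\ge0$. By (3.2), for every $t$,
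$$\int_{Z_t}|A\varphi|\le C\rho_Z\ell_0^d,\qquad\int_{Z_t}\big(|\nabla\varphi|^2+|\varphi A\varphi|\big)\le Ch_Z\rho_Z\ell_0^d.\tag{3.4}$$
This gives the first inequality in (3.1). By Poincaré's inequality on slices, it also gives $\sup_t\|\varphi(t)\|_2\to0$ as $M\to\infty$.

Suppose that $Z_t\neq\emptyset$ and that $t$ is farther than $\ell$ from the top and bottom of $Z$. The integrals of $A\varphi$ and $\varphi A\varphi$ over $Z_t$ are then multiples of Riemann sums for $a$ and $b$ with $M^d$ equally spaced nodes. As $T^{1/2}=O(M)$,
$$\int_{Z_t}A\varphi=O(M^{1-d}),\qquad\int_{Z_t}\varphi A\varphi\le-c_0h_Z\rho_Z\ell_0^d+O(M^{1-d}).$$
For large $M$, at most one cube meeting a given time $t$ is an exception. By (3.4), it contributes $O(\ell_0^d)$, with a constant depending only on $d$, $\|h\|_\infty$ and $\|\rho\|_\infty$. Also by (3.4), replacing $h$ by $h_Z$ in $\int_{\Omega_t}hA\varphi$ causes an error of at most $C\|\rho\|_\infty|O|\max_Z\operatorname{osc}_Zh$.

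Taking $\ell_0$ small and then $M$ large, and using (3.3), we obtain
$$\int_{\Omega_t}(h+\varphi)(\rho+A\varphi)\le(1-c_0)D(t)+2\varepsilon\quad\text{for all }t.$$
The choice $\varepsilon=c_0D^*/4$ proves (3.1). □

**Remark 3.4.** Take $\psi=F=0$. Let $u-1$ be the forward solution of the wave equation with a small nonzero source $0\le\rho\in C_c^\infty(\Omega)$. Then $u\ge1/2$ and $Au\ne0$, so $u$ receives a reaction without touching the obstacle. For $d\ge4$, it is nevertheless a weak limit of exact solutions with uniformly bounded energy and the same Cauchy and boundary data as $u$.

## 4. Concluding remarks

For obstacle constraints, the pseudomonotonicity hypothesis of [2] can be replaced by the weaker condition of Definition 2.1, and for the operators considered here by nothing weaker. The dimension enters through the positivity of the wave kernel for $p\le3$, and through (2.2) for $p\geq4$. In four space dimensions the static part of (2.1) costs one logarithm, and the number of lattice points on a suitable circle exceeds it.

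Corollary 3.3 shows that, for $d\ge4$, energy bounds alone cannot justify passing to the limit in the complementarity condition. It does not rule out the convergence of particular approximation schemes.

We do not claim that the solutions constructed here satisfy an energy inequality or a prescribed impact law. We leave open whether such a law restores stability for $d\ge4$, and what replaces Theorem 2.2 when $G$ is only measurable.
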